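# Maximizing Nonnegative GAI Utilities: Pareto Coverings Whose Size Does Not Depend on the Number of Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many solutions are needed to approximate the Pareto set when $m$ generalized additive (GAI) utilities are maximized over a finite product set. Each utility is nonnegative and is a sum of subutilities *of arbitrary sign*. Each subutility involves at most $k$ attributes, and each attribute has at most $q$ values. The standard bound on the size of an $\varepsilon$-covering grows with the range of the utilities. We first prove that $C(k,m)\,(q/\varepsilon^m)^{O(km)}$ solutions always suffice, whatever the number of attributes, the range and the treewidth. This applies in particular to nonnegative polynomials of degree $k$ on the Boolean cube or on an integer box. For fixed $k$, $q$ and $m$, we then derive a polynomial-time approximation scheme for instances whose common Markov graph excludes a fixed minor. Finally, for $k\ge2$ and $m\ge3$, we show that the exponent in the size bound is optimal up to a constant factor.

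## 1 Introduction

When a decision involves several agents or several criteria, an optimization procedure can seldom return a single best alternative. It returns a list of compromises, from which people make the final choice. This list should contain a near-equivalent of every reasonable alternative, and it should be short. On combinatorial domains the two requirements seem to conflict, as the number of Pareto-optimal solutions may be exponential in the number of attributes.

The usual remedy is to tolerate a factor $1+\varepsilon$ on each objective. If $m$ utilities range between $1$ and $K$, about $(\log K/\varepsilon)^{m-1}$ solutions then cover all the others [Papadimitriou and Yannakakis, 2000]. This bound is tight for general problems (see [Bazgan *et al.*, 2024]), and it grows with the instance. Later algorithms compete with the smallest covering of a given instance, but do not bound its size [Vassilvitskii and Yannakakis, 2005; Diakonikolas and Yannakakis, 2009]. Guarantees with a fixed number of solutions have been obtained for particular maximization problems, including the biobjective maximization of symmetric submodular functions [Bazgan *et al.*, 2013]. For constraint satisfaction with nonnegative weights, constraints of arity $k$ and domains of size $q$, a bounded number of random solutions achieves a factor close to $q^k$ [Bhangale *et al.*, 2015].

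GAI decompositions offer a general language for preferences on product sets [Bacchus and Grove, 1995; Gonzales and Perny, 2004]. A utility is written as a sum of small real-valued tables, which may reward some combinations of attributes and penalize others. Dubus, Gonzales and Perny [2009] gave a fully polynomial approximation scheme (FPTAS) for the Pareto set of such utilities when they are compiled into a tree with small cliques. Their guarantee on the size of the output is the logarithmic one above, but their experiments hint at something stronger. On random biobjective instances with 15 to 30 attributes, the Pareto set grows from 94 to 1595 elements, while the $0.1$-covering grows only from 3 to 4.

We prove here that the size of the instance can be removed from the bound altogether. For nonnegative GAI utilities maximized over a full product set, the number of solutions needed is bounded in terms of the tolerance, the number of objectives and the size of the largest table. No assumption is made on the graph of interactions or on the signs of the entries. Section 2 states this result. Section 3 proves it, and uses one step of the proof to approximate Pareto sets on graphs excluding a fixed minor, where the compiled cliques may be arbitrarily large. Section 4 presents instances that match the exponents up to constant factors.

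## 2 Coverings of the Pareto Set and their Size

Solutions are the elements of $\mathcal X=X_1\times\dots\times X_n$, where every domain has at most $q\ge2$ values. There are no further constraints. The projection of $x$ on a set $\mathbf Z$ of attributes is written $x_{\mathbf Z}$. Throughout, $k$ and $m$ are positive integers and $0<\varepsilon\le1$.

**Definition 1** *A* utility of order $k$ *is a function $f:\mathcal X\to\mathbb R_+$ of the form $f(x)=\sum_\ell f_\ell(x_{\mathbf Z_\ell})$, where $|\mathbf Z_\ell|\le k$ and the* subutilities *$f_\ell$ are real-valued.*

We maximize $m$ such utilities $u^1,\dots,u^m$, whose decompositions may differ.

**Definition 2** *Solution $y$* $\varepsilon$-dominates *$x$ if $(1+\varepsilon)u^i(y)\ge u^i(x)$ for all $i$. A set $\mathcal W\subseteq\mathcal X$ is an* $\varepsilon$-covering *if every solution, or equivalently every Pareto-optimal solution, is $\varepsilon$-dominated by an element of $\mathcal W$.*

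The classical construction keeps one solution in each cell of a logarithmic grid. It works equally well for maximization and minimization. An argument that removes $\log K$ has to distinguish between the two:

**Example 1** *On $\{0,1\}^n$, consider $\sum_j4^jx_j$ and $\sum_j4^{n-j}(1-x_j)$. Suppose first that these are costs, and let $x_j=1$ exactly for $j\le t$. The costs of $x$ are below $4^{t+1}/3$ and $4^{n-t}/3$. Any other solution has a first cost of at least $4^{t+1}$ or a second cost of at least $4^{n-t}$. So $n+1$ solutions are needed, even within a factor 2. If the two functions are utilities, the single solution with $x_j=1$ exactly for $j>n/2$ is an $\varepsilon$-covering once $n$ is large.*

The reason is that a small utility can often be raised by changing a few attributes that matter little to the other objectives. With nonnegative subutilities, an averaging argument finds such attributes. Cancellations between subutilities defeat that argument:

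**Example 2** *Let $E=\lfloor1/\varepsilon\rfloor$ and $n=E^m$. On $\{0,1\}^n$, consider the utilities of order 2 defined by $u^i(x)=(E^i-\sum_jx_j)^2$, $i=1,\dots,m$. If $y\ne0$, then $E^{i-1}\le\sum_jy_j\le E^i$ for some $i$, and so $u^i(y)\le(1-\varepsilon)^2u^i(0)$. Hence no other solution $\varepsilon$-dominates $0$. Every change is costly, although the number of attributes is exponential in $m$ when $\varepsilon\le1/2$.*

Negative entries cannot be normalized away either. Adding constants changes the ratios between utility values, and redistributing entries among tables may destroy the decomposition. For instance, $(1-\sum_jx_j)^2$ is positive at $0$ and vanishes at every unit vector. In any decomposition of it into nonnegative terms, the term that is positive at $0$ must therefore involve all $n$ attributes. Our main result holds in spite of these obstacles.

**Theorem 1** *There is an absolute constant $c$ such that any $m$ utilities of order $k$ on $\mathcal X$ admit an $\varepsilon$-covering of size at most*
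$$\left((2km)^{km}\,\frac{q}{\varepsilon^{m}}\right)^{ckm}.$$
*If all subutilities are nonnegative, the bound improves to $(kmq/\varepsilon)^{ckm}$.*

This identifies the structural parameter on which coverings depend. If no table has more than $D$ entries then, after discarding irrelevant attributes, $q\le D$ and $k\le\log_2D$. Conversely, one table with $D$ entries can carry the vectors $(3^j,3^{D-j})$, $j=1,\dots,D$, all of which are needed. So, for fixed $m\ge2$ and $\varepsilon$, a family of GAI structures admits coverings of uniformly bounded size, for all nonnegative utilities, if and only if its table sizes are bounded.

For polynomial utilities, the domain sizes disappear from the bound as well.

**Corollary 1** *Any $m$ polynomials of total degree at most $k$ that are nonnegative on $\prod_j\{0,\dots,L_j\}$ admit on this set an $\varepsilon$-covering whose size obeys the first bound of Theorem 1 with $q=2$.*

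*Proof.* Write the $j$th variable as a sum of $L_j$ Boolean variables. This gives utilities of order $k$ with the same set of utility vectors. ∎

**Corollary 2** *Two utilities of order $k$ on $\mathcal X$ admit an $\varepsilon$-covering of size at most $C(k,q)/\varepsilon$.*

*Proof.* Start from a $1$-covering $\mathcal W$ given by Theorem 1. For each $w\in\mathcal W$, $i\in\{1,2\}$ and integer $0\le j\le1/\varepsilon$, add a solution maximizing the other objective subject to $u^i\ge(1+\varepsilon)^ju^i(w)$, if there is one. Let $x$ be $1$-dominated by $w$. Either $w$ is at least as good as $x$ on both objectives, or $u^i(w)<u^i(x)\le2u^i(w)$ for some $i$. In the second case, the largest $j$ with $(1+\varepsilon)^ju^i(w)\le u^i(x)$ is at most $1/\varepsilon$, and the corresponding solution $\varepsilon$-dominates $x$. ∎

It remains to prove Theorem 1, to compute such coverings when possible, and to see how far the bounds can be improved.

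## 3 Covering Construction using GAI Decompositions

The logarithmic grid spans every order of magnitude of every utility. We will show that a bounded number of them is enough. For the existence proof, we may assume that all attributes have the same domain of size $q$, by duplicating values.

A *patch* $\sigma$ assigns values to a set of attributes, called its support. Its size is that of its support, and $x^\sigma$ denotes $x$ overwritten by $\sigma$. Patches are *disjoint* when their supports are pairwise disjoint. Empty patches are allowed.

**Definition 3** *A set $\mathbf E$ of attributes* offers *$a$ to $f$ at $x$ if $f(x^\sigma)\ge a$ for some patch $\sigma$ with support in $\mathbf E$. The* share *$s_B(f,x)$ is the largest $a$ for which there are $B$ pairwise disjoint, possibly empty, sets each offering $a$ to $f$ at $x$.*

This is an analogue of the maximin share of fair division [Budish, 2011], with $x$ as the status quo. Clearly $s_B(f,x)\ge f(x)$. For $f(x)=\sum_j4^jx_j$, each of the last $B$ attributes offers $4^{n-B+1}$. Thus $f$ takes about $n$ orders of magnitude, but its shares take only about $B$. Section 3.1 establishes a property of this kind for all utilities of order $k$. Section 3.2 shows that any solution can be modified so that every objective gets a fixed fraction of its share and none loses much.

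Both steps rely on a polynomial view of patches. Let $f$ be a utility of order $k$, let $x\in\mathcal X$, and let $\sigma_1,\dots,\sigma_r$ be disjoint patches. For $z\in\{0,1\}^r$, let $P(z)$ be the value of $f$ after applying to $x$ the patches $\sigma_b$ with $z_b=1$. A subutility meets at most $k$ of the patches, so $P$ is a multilinear polynomial of degree at most $k$:
$$P(z)=\sum_{|S|\le k}c_S\prod_{b\in S}z_b,\qquad c_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(\mathbf 1_T).\tag{1}$$
Here $\mathbf 1_T$ is the indicator vector of $T$.

**Lemma 1** *With maxima taken over $\{0,1\}^r$, the following properties hold:*

*P1: $\max P\le(2r+1)^k\max_{|T|\le k}P(\mathbf 1_T)$.*

*P2: $\sum_{b}\max\{0,f(x)-f(x^{\sigma_b})\}\le k^2\max P$.*

*P3: if $r=k+1$, then $P(z)\ge2^{-k-1}P(0)$ for some $z\ne0$.*

*Proof.* By (1), $|c_S|\le2^{|S|}\max_{|T|\le k}P(\mathbf 1_T)$. Since $\sum_{j\le k}\binom rj2^j\le(2r+1)^k$, this gives P1.

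P2 is the symmetrization argument of [Nisan and Szegedy, 1994]. In (1), put $z_b=t$ if $f(x^{\sigma_b})<f(x)$, and $z_b=0$ otherwise. The resulting polynomial $p(t)$ has degree at most $k$, and $-p'(0)$ is the sum to be bounded. For $t\in[0,1]$, $p(t)$ is an average of values of $P$ on the cube, so it lies in $[0,\max P]$. Markov's inequality states that a polynomial of degree at most $k$ mapping $[0,1]$ into $[0,M]$ satisfies $|p'|\le k^2M$ on $[0,1]$.

For P3, the coefficient of $z_1\cdots z_{k+1}$ vanishes. Hence $P(0)\le\sum_{z\ne0}P(z)$. ∎

### 3.1 Bounding the Number of Scales

We first examine the best value that remains attainable once a few attributes are fixed. Write $M(\rho)=\max_yf(y^\rho)$. The number of patches $\rho$ of size $h$ grows with $n$, but the values $M(\rho)$ occupy a bounded number of scales. The proof uses random hashing to reduce the dimension, in the spirit of the generic subspaces of [Lovász, 1977], followed by the pigeonhole argument of Siegel's lemma.

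**Lemma 2** *Let $f$ be a utility of order $k$, and let $h\ge2k$, $A=(2h^2q+1)^k$ and $N=2A^2$. There are no patches $\rho_1,\dots,\rho_N$ of size at most $h$ such that $M(\rho_{j+1})>2^{k+2}M(\rho_j)$ for all $j<N$.*

*Proof.* Assume that such patches exist. Place the attributes independently and uniformly at random in $2h^2$ buckets. Call $j$ *separated* if the attributes in the support of $\rho_j$ fall in distinct buckets. This has probability at least $1-\binom h2/(2h^2)\ge3/4$. For a separated $j$, extend $\rho_j$ to a patch $\hat\rho_j$ by giving the value $\rho_j(a)$ to the whole bucket of each attribute $a$ of the support. Call $j$ *good* if it is separated and $M(\hat\rho_j)\ge2^{-k-1}M(\rho_j)$.

We claim that each $j$ is good with probability at least $1/2$. Condition on $j$ being separated and on the placement of the attributes outside the support of $\rho_j$. The support is then placed by a uniformly random injection into the buckets. Say that an injection *fails* if it does not make $j$ good.

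Consider $k+1$ injections with disjoint images. The corresponding patches $\hat\rho_j\setminus\rho_j$ are disjoint. Apply P3 to them, at a solution that extends $\rho_j$ and has value $M(\rho_j)$. We get a solution of value at least $2^{-k-1}M(\rho_j)$ that extends one of the $k+1$ patches $\hat\rho_j$. So these injections do not all fail. Now a random permutation of the buckets provides $2h$ injections with disjoint images, each uniformly distributed, of which at most $k$ fail. The conditional probability of failure is thus at most $k/(2h)\le1/4$, and the claim follows.

Fix a placement with at least $A^2$ good indices, and retain exactly $A^2$ of them. As $M(\hat\rho_j)\le M(\rho_j)$, any two retained indices $j<j'$ satisfy
$$M(\hat\rho_{j'})>2M(\hat\rho_j).\tag{2}$$

Call *code* a set of pairs (bucket, value) with distinct buckets. A code defines a patch, and $\hat\rho_j$ is defined by a code $C_j$. By (1), for every solution $y$,
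$$f(y^{\hat\rho_j})=\sum_{\alpha\subseteq C_j,\ |\alpha|\le k}c_\alpha(y),\qquad c_\alpha(y)=\sum_{\alpha'\subseteq\alpha}(-1)^{|\alpha\setminus\alpha'|}f(y^{\alpha'}),$$
where $c_\alpha(y)$ does not depend on $j$.

There are at most $A$ codes $\alpha$ with $|\alpha|\le k$. Given a set $I$ of retained indices, record for each such $\alpha$ the number of $j\in I$ with $\alpha\subseteq C_j$. There are $2^{A^2}$ sets $I$ and at most $(A^2+1)^A$ records, which is fewer since $A\ge5$. So two distinct sets $I,I'$ have the same record. Remove their common elements. They still have the same record, hence the same cardinality (take $\alpha=\emptyset$), and so both are nonempty. Moreover,
$$\sum_{j\in I}f(y^{\hat\rho_j})=\sum_{j\in I'}f(y^{\hat\rho_j})\quad\text{for all }y.$$
Let $\ell$ be the largest index in $I\cup I'$, say $\ell\in I$, and choose $y$ attaining $M(\hat\rho_\ell)$. The left side is at least $M(\hat\rho_\ell)$. By (2), the right side is smaller, a contradiction. ∎

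To pass from these values to shares, we use P1. Its constant depends on the number of attributes, so we first reduce that number.

**Lemma 3** *Let $f$ be a utility of order $k$ and let $B\ge2$. Take $N$ from Lemma 2 with $h=kB$, and put $\Gamma=2^{k+2}(2q^N+1)^k$. There is a set $\mathcal T\subseteq\mathbb R_+$ with $|\mathcal T|<N$ such that, for every $x$, some $t\in\mathcal T$ satisfies*
$$f(x)\le t\le\Gamma\,s_B(f,x).$$

*Proof.* For a finite family of closed intervals, the least number of points meeting them all equals the largest number of pairwise disjoint members. If the lemma fails, there are thus solutions $x^{(1)},\dots,x^{(N)}$, with shares $s_1,\dots,s_N$, such that $f(x^{(j+1)})>\Gamma s_j$ for all $j<N$.

Merge two attributes whenever they take equal values in each of these $N$ solutions. This yields a utility $g$ of order $k$ on at most $q^N$ attributes. Each $x^{(j)}$ is still a solution and keeps its value. Its share does not increase, because disjoint patches for $g$ correspond to disjoint patches for $f$.

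Fix $j$, and take a maximal family of disjoint patches $\sigma$ of size at most $k$ with $g((x^{(j)})^\sigma)>s_j$. It has fewer than $B$ members. Let $\rho_j$ be the restriction of $x^{(j)}$ to the union of their supports, so that $\rho_j$ has size at most $h$. By maximality, no patch of size at most $k$ disjoint from $\rho_j$ brings the value of $x^{(j)}$ above $s_j$. Any solution extending $\rho_j$ is obtained from $x^{(j)}$ by at most $q^N$ disjoint patches of size one, all disjoint from $\rho_j$. With $M$ now defined from $g$, P1 gives
$$f(x^{(j)})\le M(\rho_j)\le(2q^N+1)^ks_j.$$
Therefore $M(\rho_{j+1})>\Gamma s_j\ge2^{k+2}M(\rho_j)$, which contradicts Lemma 2. ∎

### 3.2 Raising All the Objectives Together

Two patches may be excellent separately and worthless together, since their effects can cancel. So we cannot simply let each objective apply a patch of its own. The next lemma shows that a suitable combination exists if there are enough patches. Put
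$$r=6k^4m^4,\qquad\eta=\tfrac1{12}(6r)^{-k}.$$

The proof borrows two ideas from the study of Boolean functions. One is the use of disjoint monomials of top degree, due to Nisan and Smolensky (see [Buhrman and de Wolf, 2002]). The other is to apply Markov's inequality at a maximizer, as in [Kothari *et al.*, 2026]. Here the function maximized is a shifted Nash product.

**Lemma 4** *Consider at most $m$ utilities $f_i$ of order $k$, and numbers $a_i\ge0$. Assume that $r$ disjoint sets of attributes each offer $a_i$ to $f_i$ at $x$, for every $i$. Then some patch $\tau$ with support in their union satisfies $f_i(x^\tau)\ge\eta a_i$ for all $i$.*

*Proof.* Discard the $i$ with $a_i=0$ and rescale the others so that $a_i=1$. Allot $r/m=6k^4m^3$ of the sets to each $i$. In a set allotted to $i$, choose a patch giving $f_i$ a value of at least 1, and in any remaining set choose the empty patch. Let $P_i$ be the polynomial (1) of $f_i$ for these $r$ patches, with coefficients $c^i_S$.

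Call $S$ *heavy* for $i$ if $|c^i_S|\ge\frac12(3r)^{-|S|}$. If $b$ is allotted to $i$, then $c^i_\emptyset+c^i_{\{b\}}\ge1$, so $\emptyset$ or $\{b\}$ is heavy. For $F\subseteq\{1,\dots,r\}$, let $d_i(F)$ be the largest size of a subset of $F$ that is heavy for $i$. Call the heavy subsets of $F$ of that size *leading*.

Put $\omega=5k^2m^2$ and start with $F=\{1,\dots,r\}$. As long as some $i$ has $d_i(F)\ge1$ but does not have $\omega$ disjoint leading sets, delete from $F$ the union of a maximal family of disjoint leading sets of $i$. This lowers $d_i(F)$ and raises no other $d_{i'}(F)$. There are at most $km$ rounds, and they delete at most $k^2m\omega=5k^4m^3$ indices in total. Every $i$ therefore keeps one of its allotted indices, so $d_i(F)$ remains defined throughout. At the end, each $i$ has either $d_i(F)=0$ or $\omega$ disjoint leading sets. From now on, the variables outside $F$ are set to 0.

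We claim that, if $S$ is leading for $i$, any $z\in\{0,1\}^F$ can be modified within $S$ so that $P_i\ge3\eta$. Let $d=|S|$. The alternating sum of $P_i$ over the $2^d$ modifications of $z$ equals
$$\sum_{S\subseteq T\subseteq F}c^i_T\prod_{b\in T\setminus S}z_b.$$
No $T\ne S$ in this sum is heavy, and at most $r^j$ of them have size $d+j$. In absolute value they contribute at most $\frac12(3r)^{-d}\sum_{j\ge1}3^{-j}=\frac14(3r)^{-d}$. The whole sum thus has absolute value at least $\frac14(3r)^{-d}$. So one of the $2^d$ values of $P_i$ is at least $\frac14(6r)^{-d}\ge3\eta$, as claimed.

Now let $z$ maximize $\prod_i(P_i+\eta)$ on $\{0,1\}^F$, and suppose that $P_j(z)<\eta$ for some $j$. The claim excludes $d_j(F)=0$. Hence there are $\omega$ disjoint modifications of $z$, each giving $P_j\ge3\eta$. The function $G=\prod_{i\ne j}(P_i+\eta)$ is a positive utility of order $km$ on $\{0,1\}^F$. By the choice of $z$,
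$$G(z')\,(P_j(z')+\eta)\le2\eta\,G(z)\quad\text{for all }z'.$$
Thus $G\le2G(z)$ everywhere, and $G\le G(z)/2$ after each of the $\omega$ modifications. P2 applied to $G$ gives $\omega/2\le2k^2m^2$, which is false. So $P_i(z)\ge\eta$ for all $i$, and $z$ defines $\tau$. ∎

We must also preserve, up to a factor $1-\delta$, what the objectives already have. If a set of attributes cannot make an objective much larger, P2 shows that changes in a small part of that set rarely harm it. If many parts can each make it much larger, Lemma 4 protects it. We look for a level at which every objective is in one of these two situations.

**Lemma 5** *Let $0<\delta<1$, $V=\lceil mk^2/(\eta\delta)\rceil$, $R=rV$ and $B_0=R^m$. Assume that $B_0$ disjoint sets of attributes each offer $a_i\ge0$ to $u^i$ at $x$, for every $i$. Then some solution $y$ satisfies*
$$u^i(y)\ge(1-\delta)\max\{u^i(x),\eta a_i\}\quad\text{for all }i.$$
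*If all subutilities are nonnegative, the same holds with $B_0=r\lceil km/\delta\rceil$.*

*Proof.* Put $v_i=\max\{u^i(x),\eta a_i\}$. Say that $i$ is *bounded* on a nonempty family of the given sets if their union does not offer $v_i/\eta$ to $u^i$ at $x$. In that case $a_i<v_i/\eta$, so $v_i=u^i(x)>0$. Boundedness passes to nonempty subfamilies.

Let $t\in\{0,\dots,m\}$ be largest such that some family of $R^{m-t}$ sets has at least $t$ bounded objectives. Fix such a family, and let $I$ be the set of objectives bounded on it. If $t=m$, take $y=x$.

Otherwise, split the family into $R$ groups of $R^{m-t-1}$ sets. By maximality of $t$, no $i\notin I$ is bounded on a group. So the union of each group offers $v_i/\eta$ to $u^i$ for every $i\notin I$. Divide the groups into $V$ batches of $r$ groups, and apply Lemma 4 to each batch. We obtain disjoint patches $\tau_1,\dots,\tau_V$ with $u^i(x^{\tau_\ell})\ge v_i$ for all $\ell$ and all $i\notin I$. For $i\in I$, P2 yields
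$$\sum_\ell\max\{0,v_i-u^i(x^{\tau_\ell})\}<k^2v_i/\eta.$$
Hence fewer than $k^2/(\eta\delta)$ of the patches bring $u^i$ below $(1-\delta)v_i$. By the choice of $V$, some $\tau_\ell$ does this for no $i\in I$, and we take $y=x^{\tau_\ell}$.

With nonnegative subutilities, apply Lemma 4 directly to $\lceil km/\delta\rceil$ batches of $r$ sets. Each resulting patch gives $u^i\ge\eta a_i$ for all $i$. A subutility meets at most $k$ of these patches, and each time it loses at most its value at $x$. The losses of $u^i$ thus sum to at most $k\,u^i(x)$, so fewer than $k/\delta$ of them exceed $\delta u^i(x)$. Again, one patch suits all the objectives. ∎

Finally, the sets that define the shares of different objectives may overlap. They can be made disjoint at a bounded cost.

**Lemma 6** *Let $B=kmB_0$ and $\beta=(2(B+1)^m+1)^{-k}$. For every $x$, there are $B_0$ disjoint sets of attributes, each offering $\beta\,s_B(u^i,x)$ to $u^i$ at $x$ for every $i$.*

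*Proof.* For each $i$, take $B$ disjoint sets $\mathbf E^i_1,\dots,\mathbf E^i_B$ offering $s_B(u^i,x)$ to $u^i$. Put two attributes in the same *cell* if they belong to exactly the same sets $\mathbf E^i_b$. There are at most $(B+1)^m$ cells. Cut the patch witnessing the offer of $\mathbf E^i_b$ along the cells, and apply P1. This shows that $\mathbf E^i_b$ contains a union of at most $k$ cells offering $\beta\,s_B(u^i,x)$ to $u^i$. Call this union a *candidate* of $i$.

We select $B_0$ candidates for each objective, one at a time, keeping them all disjoint. A selected candidate rules out at most $k$ candidates of any given objective. While fewer than $mB_0$ have been selected, fewer than $B$ candidates of each objective are ruled out, so the selection can be completed. We then form $B_0$ sets, each the union of one selected candidate per objective. ∎

### 3.3 A Grid of Bounded Size

The logarithmic grid now only needs to be laid near the numbers given by Lemma 3.

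*Proof of Theorem 1.* Let $\delta=\varepsilon/3$, so that $(1+\delta)/(1-\delta)\le1+\varepsilon$. Take $B_0$ from Lemma 5, $B$ and $\beta$ from Lemma 6, and $N$, $\Gamma$ and a set $\mathcal T_i$ for each $u^i$ from Lemma 3. Define
$$\kappa=\frac{\eta\beta}{\Gamma},\qquad J=\left\lceil\frac{\ln(1/\kappa)}{\ln(1+\delta)}\right\rceil,\qquad\mathcal G_i=\{t(1+\delta)^{-j}:t\in\mathcal T_i,\ 0\le j\le J\}.$$
For each $g\in\mathcal G_1\times\dots\times\mathcal G_m$, put in $\mathcal W$ one solution $w$ with $u^i(w)\ge(1-\delta)g_i$ for all $i$, if there is one.

Let $x$ be any solution. Choose $t_i\in\mathcal T_i$ with $u^i(x)\le t_i\le\Gamma s_B(u^i,x)$, and set $v_i=\max\{u^i(x),\kappa t_i\}$. Since $\kappa t_i\le\eta\beta\,s_B(u^i,x)$, Lemmas 5 and 6 provide a solution $y$ with $u^i(y)\ge(1-\delta)v_i$ for all $i$. Since $\kappa t_i\le v_i\le t_i$, some $g_i\in\mathcal G_i$ satisfies $g_i\le v_i\le(1+\delta)g_i$. The existence of $y$ shows that $\mathcal W$ contains a solution $w$ for this $g$, and
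$$(1+\varepsilon)u^i(w)\ge(1+\delta)g_i\ge v_i\ge u^i(x).$$
So $\mathcal W$ is an $\varepsilon$-covering, of size at most $(N(J+1))^m$.

As $B\ge km$ and $B\ge1/\delta$, we have $N=(Bq)^{O(k)}$ and
$$\ln(1/\kappa)=O(km\ln B+kN\ln q)=(Bq)^{O(k)}.$$
Therefore $|\mathcal W|\le(Bq)^{O(km)}$, with an absolute constant in the exponent. In general, $B=kmR^m$ with $R\le(2km)^{O(k)}/\varepsilon$. With nonnegative subutilities, $B\le(2km)^{O(1)}/\varepsilon$. These give the two bounds. ∎

### 3.4 A PTAS beyond Bounded Treewidth

Theorem 1 is an existence result, and computing a covering requires some structure: a single utility of order 2 can already encode Max-Cut. The *Markov graph* of an instance joins two attributes when they occur together in a subutility of some objective. The FPTAS of [Dubus *et al.*, 2009] is exponential in the treewidth of this graph, which is unbounded even for planar graphs.

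For one objective on a planar graph, the standard method is to sacrifice one of many disjoint layers of attributes [Baker, 1994]. This extends to a single signed quadratic objective [Bansal *et al.*, 2009]. With several signed objectives, every layer may be too costly to sacrifice alone, as the utility $(1-\sum_jx_j)^2$ shows at $x=0$. Lemma 5 implies that some *set* of layers can always be sacrificed.

**Proposition 1** *For fixed $k$ and $m$, and $0<\delta<1$, there is an integer $B_1=O(\delta^{-m-1})$ with the following property. Given $m$ utilities of order $k$, a solution $x$ and $B_1$ disjoint patches, applying some nonempty subfamily of the patches to $x$ gives a solution $y$ with $u^i(y)\ge(1-\delta)u^i(x)$ for all $i$.*

*Proof.* Let $B_1$ be the number $B_0$ of Lemma 5 for $m+1$ objectives. Apply that lemma on $\{0,1\}^{B_1}$ at $z=0$, with the singletons as sets. The objectives are the $m$ polynomials (1), with $a_i=0$, and the function $\sum_bz_b$, with $a_{m+1}=1$. The last objective is positive at the resulting point, which is therefore nonzero. ∎

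Example 2 shows that the exponential dependence of $B_1$ on $m$ is unavoidable.

**Theorem 2** *Fix $k$, $q$, $m$ and a graph $H$. Suppose that $m$ nonnegative utilities of order $k$ are given by integer tables of arbitrary sign, and that their Markov graph has no $H$-minor. An $\varepsilon$-covering of size $(2/\varepsilon)^{O(1)}$ can be computed in time $2^{O(\varepsilon^{-m-1})}$ times a polynomial in the input length. The implied constants and the polynomial depend only on $k,q,m,H$.*

We use the following published results.

1. For every $H$ there is a constant $c_H$ such that, for any $B_1\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $B_1$ classes, the removal of any one of which leaves treewidth at most $c_HB_1$ [Demaine *et al.*, 2005].
2. For a graph with $n$ vertices and treewidth $w$, a tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ [Korhonen, 2021]. Such a decomposition of the Markov graph is a GAI tree.
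3. For fixed $m$, consider a GAI tree with nonnegative integer tables and utilities at most $K$. A $\delta$-covering can be computed in time polynomial in the total number of table entries, $\log K$ and $1/\delta$ [Dubus *et al.*, 2009]. Zero values are handled by one extra cell on each axis of the grid.
4. In an explicit set system of fixed VC-dimension $d$ whose smallest hitting set has size $\nu$, a hitting set of size $O(d\nu\log(2d\nu))$ can be found in polynomial time [Brönnimann and Goodrich, 1995].

To apply result 3, the tables of the GAI tree must first be made nonnegative. This is done by a standard collect pass for each objective. From the leaves upward, and for each value of the separator, subtract the smallest corresponding entry from a clique's table and add it to the parent's table. The sum is unchanged. Every table other than the root's becomes nonnegative, with a zero for each separator value. By the running intersection property, any instantiation of the root clique then extends to a solution on which all other tables vanish. The root's entries are thus values of the utility, and are nonnegative too. Incidentally, this shows that the second bound of Theorem 1 holds for nonnegative utilities on any GAI tree whose cliques have at most $k$ attributes.

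**Function** `Cover`($\varepsilon$)
01 $\varepsilon'\leftarrow\varepsilon/4$; $\delta\leftarrow\varepsilon'/3$; take $B_1$ from Proposition 1
02 partition the attributes into classes $\mathbf E_1,\dots,\mathbf E_{B_1}$ by result 1
03 **for all** $b\in\{1,\dots,B_1\}$ **do**
04 &emsp;fix every attribute of $\mathbf E_b$ to its first value
05 &emsp;build a GAI tree for the remaining attributes by result 2
06 &emsp;make its tables nonnegative
07 &emsp;$\mathcal W_b\leftarrow$ a $\delta$-covering of this subproblem, by result 3
08 **done**
09 $\mathcal W\leftarrow\bigcup_b\mathcal W_b$
10 for each $v\in\mathcal W$, let $O_v=\{w\in\mathcal W:(1+\varepsilon')^2u^i(w)\ge u^i(v)\text{ for all }i\}$
11 **return** a hitting set of the sets $O_v$, by result 4

*Proof of Theorem 2.* Line 04 defines $B_1$ disjoint patches. For any $x$, Proposition 1 gives a solution $y$ with $u^i(y)\ge(1-\delta)u^i(x)$ for all $i$ that extends at least one of them. This $y$ belongs to one of the subproblems, so it is $\delta$-dominated by an element of $\mathcal W$. Hence $\mathcal W$ is an $\varepsilon'$-covering. Since $(1+\varepsilon')^3\le1+\varepsilon$, the output is an $\varepsilon$-covering.

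To bound its size, take the $\varepsilon'$-covering of Theorem 1 and replace each element by one of $\mathcal W$ that $\varepsilon'$-dominates it. The resulting set meets every $O_v$ and has size $(2/\varepsilon)^{O(1)}$. The sets $O_v$ are cut out by upper orthants of $\mathbb R^m$, so their VC-dimension is at most $m$, and result 4 gives the stated size.

Finally, each GAI tree has polynomially many cliques, with $q^{O(B_1)}$ entries each, and $B_1=O(\varepsilon^{-m-1})$. This gives the running time. ∎

## 4 Worst-Case Instances

In Theorem 1, the exponent of $1/\varepsilon$ is quadratic in $m$ for signed subutilities and linear for nonnegative ones. The following instances show that this difference is real. Some objectives act as guards: as in Example 2, they limit the number of attributes that can be used. The others compete in pairs over those attributes.

**Theorem 3** *Let $k\ge2$, $m\ge3$ and $q\ge2$. Put $p=\lfloor m/3\rfloor$, $d=kp$ and $E=\lfloor1/\varepsilon\rfloor$. There are $m$ integer-valued utilities of order $k$, on domains of size $q$, for which every $\varepsilon$-covering has at least*
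$$\left((q-1)\left\lceil E^{\,m-2p}/d\right\rceil\right)^{d}$$
*elements. With nonnegative subutilities, and for any $k\ge1$, there are instances requiring $\left((q-1)\lceil1/(d\varepsilon)\rceil\right)^d$ elements.*

*Proof.* Arrange $n=dL$ attributes in $d$ rows of length $L$, each with domain $\{0,\dots,q-1\}$. Let $|x|$ be the number of nonzero attributes of $x$. Call $x$ *regular* if it has exactly one nonzero attribute in each row. There are $((q-1)L)^d$ regular solutions.

Divide the rows into $p$ blocks of $k$ rows. A *word* of a block is a patch that gives a nonzero value to one attribute in each row of the block. Number the words of each block from $1$ to $\Lambda=((q-1)L)^k$. For block $\ell$, define
$$u^{2\ell-1}(x)=\sum_w3^{w},\qquad u^{2\ell}(x)=\sum_w3^{\Lambda-w},$$
where $w$ ranges over the numbers of the words of block $\ell$ that $x$ extends. These utilities have order $k$ and nonnegative subutilities.

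Suppose that $y$ $\varepsilon$-dominates a regular $x$. Then $y$ extends a word of every block, so it has a nonzero attribute in every row. If $|y|=d$, then $y$ is regular. As $1+\varepsilon<3$, it then has the same word as $x$ in every block, so $y=x$. It thus suffices to choose the remaining objectives so that $|y|>d$ is impossible, since every covering will then contain all the regular solutions.

In the signed case, let $L=\lceil E^{m-2p}/d\rceil$, and add the $m-2p$ utilities of order 2
$$(E^j+d-|x|)^2,\qquad j=1,\dots,m-2p.$$
Assume that $e=|y|-d\ge1$. As $e\le d(L-1)<E^{m-2p}$, some $j$ satisfies $E^{j-1}\le e<E^j$. Then $e\ge\varepsilon E^j$, and
$$(1+\varepsilon)(E^j-e)^2\le(1+\varepsilon)(1-\varepsilon)^2E^{2j}<E^{2j}.$$
The right side is the value of this objective at $x$, a contradiction.

In the nonnegative case, let $L=\lceil1/(d\varepsilon)\rceil$. Add the utility $n-|x|$, which counts the zero attributes, and let any further objectives be constant. Since $n-d<1/\varepsilon$, the inequality $|y|>d$ would imply
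$$(1+\varepsilon)(n-|y|)\le(1+\varepsilon)(n-d-1)<n-d,$$
again a contradiction. ∎

Since $p\ge m/5$ and $m-2p\ge m/3$, Theorems 1 and 3 compare as follows for $k\ge2$ and $m\ge3$. Factors depending only on $k$ and $m$ are omitted.

| Subutilities | Needed in the worst case | Always sufficient |
|---|---|---|
| arbitrary sign | $(q/\varepsilon^m)^{km/15}$ | $(q/\varepsilon^m)^{ckm}$ |
| nonnegative | $(q/\varepsilon)^{km/5}$ | $(q/\varepsilon)^{ckm}$ |

The worst-case exponent of $1/\varepsilon$ is therefore $\Theta(km^2)$ in the first case and $\Theta(km)$ in the second. There is no conflict with the bound $(\log K/\varepsilon)^{m-1}$, because $\log K$ grows with $1/\varepsilon$ in these instances.

## 5 Conclusion

When nonnegative GAI utilities are maximized over a product set, the Pareto set can be approximated by a number of solutions that depends only on the tolerance, the number of objectives and the size of the tables. Treewidth affects the cost of finding these solutions, but plays no part in the bound on their number. On graphs excluding a fixed minor, a covering of bounded size can be found in polynomial time when these three parameters are fixed.

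The closest earlier argument that we know is that of [Bhangale *et al.*, 2015], which also perturbs a target solution to secure some objectives at little cost to the others. It relies on nonnegative weights and leads to constant approximation factors. Handling cancellations, with any tolerance, requires the bound on the number of scales (Lemmas 2 and 3) and the simultaneous raising of signed objectives (Lemmas 4 and 5).

Our constants are far too large to predict the sizes observed in experiments, and the constant factor in the exponents remains undetermined. It would also be useful to know which hard constraints can be added to a product set without losing the existence of bounded coverings.

## References

[Bacchus and Grove, 1995] F Bacchus and A Grove. Graphical models for preference and utility. In *UAI*, 1995.

[Baker, 1994] B Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. of ACM*, 41(1), 1994.

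[Bansal *et al.*, 2009] N Bansal, S Bravyi, and B Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. *Quantum Information and Computation*, 9, 2009.

[Bazgan *et al.*, 2013] C Bazgan, L Gourvès, and J Monnot. Approximation with a fixed number of solutions of some multiobjective maximization problems. *J. of Discrete Algorithms*, 22, 2013.

[Bazgan *et al.*, 2024] C Bazgan, A Herzel, S Ruzika, C Thielen, and D Vanderpooten. Approximating multiobjective optimization problems: How exact can you be? *Mathematical Methods of Operations Research*, 100:5–25, 2024.

[Bhangale *et al.*, 2015] A Bhangale, S Kopparty, and S Sachdeva. Simultaneous approximation of constraint satisfaction problems. In *ICALP*, 2015.

[Brönnimann and Goodrich, 1995] H Brönnimann and M Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete and Computational Geometry*, 14, 1995.

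[Budish, 2011] E Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *J. of Political Economy*, 119(6), 2011.

[Buhrman and de Wolf, 2002] H Buhrman and R de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1), 2002.

[Demaine *et al.*, 2005] E Demaine, M Hajiaghayi, and K Kawarabayashi. Algorithmic graph minor theory: Decomposition, approximation, and coloring. In *FOCS*, 2005.

[Diakonikolas and Yannakakis, 2009] I Diakonikolas and M Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM J. on Computing*, 39(4), 2009.

[Dubus *et al.*, 2009] J-P Dubus, C Gonzales, and P Perny. Multiobjective optimization using GAI models. In *IJCAI*, 2009.

[Gonzales and Perny, 2004] C Gonzales and P Perny. GAI networks for utility elicitation. In *KR*, 2004.

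[Korhonen, 2021] T Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

[Kothari *et al.*, 2026] R Kothari, M Kovacs-Deak, D Wang, and R Z Yang. Rational degree is polynomially related to degree. arXiv:2601.08727, 2026.

[Lovász, 1977] L Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press, 1977.

[Nisan and Szegedy, 1994] N Nisan and M Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[Papadimitriou and Yannakakis, 2000] C H Papadimitriou and M Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Vassilvitskii and Yannakakis, 2005] S Vassilvitskii and M Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348, 2005.
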